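# Two-Sided Estimates for Harmonic-Coupled Riccati Equations and Conditions for Constant-Factor Optimality in Distributed Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic-coupled Riccati equations (HCREs) govern consensus-on-information distributed filtering (CIDF). Their solutions are known to be bounded and convergent under observability and connectivity conditions. This paper studies how large the solutions are and how far CIDF is from optimal. We consider linear time-invariant systems with positive definite noise covariances, and time-varying weights whose diagonal is bounded below.

When the eigenvalues on the unit circle are semisimple, we give the solution in closed form up to constants. For a fixed set of sensor types, the constants do not depend on the size or topology of the network.

We then compare CIDF with the optimal estimator that receives every measurement able to reach the node. Under an algebraic splitting condition, CIDF is within a constant factor of this estimator at every node, at every time and in every direction, on every sequence of undirected graphs whose positive weights are bounded below. The factor depends on the model, the weight bound and the number of nodes. No connectivity, detectability or invertibility is assumed. The splitting condition holds in the semisimple case and for kinematic models with position sensors. It is also necessary if the system is detectable and some node has no sensor. Finally, we obtain the exact moment stability threshold of CIDF on i.i.d. undirected graphs, with or without splitting.

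## I. Introduction

### A. Background

A sensor network can estimate a dynamical system optimally if every node forwards every measurement it has received. When links are intermittent, this requires unbounded messages and memory.

Covariance intersection [2] leads to a much cheaper method. In CIDF [3], each node stores one estimate and one covariance matrix, and averages them in information form with those of its neighbors. The node keeps no record of where or when its information originated. The basic question about this filter is how much accuracy is lost by discarding that record.

### B. Harmonic-Coupled Riccati Equations

For a constant weight matrix $\mathcal L=[l_{ij}]$, the steady state of CIDF is described by the HCREs

$$P_i=A\Big(\sum_{j=1}^N l_{ij}\big(P_j^{-1}+C_j^*R_j^{-1}C_j\big)\Big)^{-1}A^*+Q. \tag{1}$$

Battistelli and Chisci [3] proved that the associated iteration is bounded for a collectively observable system and primitive weights. Boundedness was later established for hybrid fusion [4], time-varying systems [6], switching graphs [7] and detectable systems [8]. Sufficient conditions under random link failures appear in [10].

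Qian, Duan, Duan and Shi [1] proved that (1) has a unique solution and that the iteration converges to it. They also expressed the actual steady-state error through a Lyapunov equation, and left the relation between the weights and the solution for future work. More recently, Hu et al. [9] proved boundedness at a node whenever the sensors that reach it in uniformly bounded time make the system uniformly observable. They also proved convergence in the periodic case.

The usual boundedness argument is one-sided. It bounds the information matrix below by an observability Gramian that is discounted at every step. The discount compounds over time, so the argument does not show whether CIDF keeps up with the best estimator during a long interruption.

Sharp results are available for specially designed protocols. Dana et al. [12] found a cut condition for relaying one sensor through an erasure network, and Gupta, Martins and Baras [13] treated two sensors linked directly to an estimator. Mitra et al. [11] used time-stamped substates to observe a noise-free system despite growing interruptions. It is also classical that fusing local estimates is not exactly optimal [14]. To our knowledge, no earlier result compares CIDF with the optimal estimator uniformly over graph sequences.

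### C. Contributions

All results concern the model of Section II, with self-weights bounded below.

1. If the unit-circle eigenvalues of $A$ are semisimple, the HCRE iteration is determined from above and below, with constants independent of the network (**Theorem 1**). Unstable modes are described by a Green's function of the weights. Unit-circle modes are described by a critical branching random walk.

2. For *split* models and *retentive* weights, CIDF is optimal up to a constant factor in the positive semidefinite order (**Theorem 2**). Every sequence of undirected graphs with positive weights bounded below is retentive. Without splitting, the loss is at most polynomial in the age of the information, and our exponent is attained.

3. Retentiveness is necessary for the covariance computed by CIDF to obey such a bound for all split models (**Theorem 3**). For detectable systems with a node that has no sensor, splitting is necessary even for the actual error (**Theorem 4**).

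4. On i.i.d. undirected graphs with positive weights bounded below, CIDF has a bounded covariance moment exactly when the optimal estimator does. The criterion is an explicit cut condition (**Theorem 5**).

Section II formulates the problem. Section III estimates the solution, and Section IV treats optimality. Section V gives examples, and Section VI concludes.

*Notation:* $X^*$ is the conjugate transpose, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. Matrix inequalities are in the positive semidefinite order. We write $X\lesssim Y$ if $X\le KY$, where, unless stated otherwise, $K$ depends only on the model and the number $\delta$ defined below. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. We often use the fact that positive semidefinite forms with $\ker Y\subseteq\ker X$ satisfy $X\le KY$ for some $K$.

## II. Preliminaries and Problem Formulation

### A. System Model

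The nodes $\mathcal V=\{1,\dots,N\}$ observe

$$x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad k\ge0, \tag{2}$$

with $x_k\in\mathbb R^n$. The initial state and the zero-mean noises are independent and Gaussian, with positive definite covariances $P_0$, $Q$ and $R_i$. The matrix $A$ is arbitrary, and $C$ denotes the stack of all $C_i$.

Call $S_i=C_i^*R_i^{-1}C_i$ the *type* of node $i$, and call the node *blind* if $S_i=0$. Let $\mathcal S$ be the set of distinct types and $\mathcal V_S$ the set of nodes of type $S$. The *model* is $(A,Q,P_0,\mathcal S)$. It does not fix $N$, because any number of nodes may share a type.

We work in a fixed Jordan basis of $A$ over $\mathbb C$. This change of coordinates preserves matrix inequalities and makes the generalized eigenspaces $X_\lambda$ mutually orthogonal. Define

$$U_j=\bigcap_{r=0}^{n-1}\ker(S_jA^r),\qquad O_j=U_j^\perp,\qquad O_J=\sum_{j\in J}O_j,\qquad U_J=O_J^\perp .$$

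Let $\Pi_j$ be the orthogonal projector onto $O_j$. These objects depend only on the types, so we also write $\Pi_S$.

The spaces $U_J$ are $A$-invariant and the spaces $O_J$ are $A^*$-invariant. Each is therefore the direct sum of its intersections with the $X_\lambda$. In particular, $A$ and $\Pi_j$ are block diagonal, with blocks $A_\lambda$ and $\Pi_{j,\lambda}$.

### B. Information Weighted Distributed Filtering

At time $k$ the network uses weights $\mathcal L_k=[l_{ij,k}]$, where $l_{ij,k}>0$ means that $i$ receives from $j$. The weights are deterministic except in Section IV-C. The following assumption holds throughout.

**Assumption 1.** Each $\mathcal L_k$ is row stochastic, and $l_{ii,k}\ge\delta>0$ for all $i,k$.

CIDF starts from $\hat x_{i,0|-1}=\mathbb Ex_0$ and $P_{i,0|-1}=P_0$, and iterates

$$\begin{aligned}
P_{j,k|k}^{-1}&=P_{j,k|k-1}^{-1}+S_j, & P_{j,k|k}^{-1}\hat x_{j,k|k}&=P_{j,k|k-1}^{-1}\hat x_{j,k|k-1}+C_j^*R_j^{-1}y_{j,k},\\
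P_{i,k}^{-1}&=\textstyle\sum_j l_{ij,k}P_{j,k|k}^{-1}, & P_{i,k}^{-1}\hat x_{i,k}&=\textstyle\sum_j l_{ij,k}P_{j,k|k}^{-1}\hat x_{j,k|k},\\
P_{i,k+1|k}&=AP_{i,k}A^*+Q, & \hat x_{i,k+1|k}&=A\hat x_{i,k}.
\end{aligned}\tag{3}$$

Let $\Sigma_{i,k}$ be the actual covariance of $x_k-\hat x_{i,k}$. The filter is consistent [2], [3]: each covariance matrix in (3) dominates the actual error covariance of the corresponding estimate.

### C. Problem Formulation

For $0\le s\le k$, put

$$\phi_{ij}(k,s)=[\mathcal L_k\mathcal L_{k-1}\cdots\mathcal L_s]_{ij}.$$

The measurement $y_{j,s}$ can reach node $i$ by time $k$ exactly when $\phi_{ij}(k,s)>0$. Since $\phi_{ij}(k,s-1)\ge\delta\phi_{ij}(k,s)$, these times form an interval $0\le s\le\tau_{ij}(k)$. We set $\tau_{ij}(k)=-1$ if it is empty. Define

$$P^\star_{i,k}=\operatorname{Cov}\big(x_k\mid y_{j,s}:\ j\in\mathcal V,\ 0\le s\le\tau_{ij}(k)\big).$$

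This is the smallest error covariance achievable over the same links, whatever the message size, memory or computation. Hence

$$P^\star_{i,k}\le\Sigma_{i,k}\le P_{i,k}. \tag{4}$$

We address two problems.

1. How does $P_{i,k}$ depend on the weights?
2. When is $P_{i,k}\le\kappa P^\star_{i,k}$ for a constant $\kappa$?

## III. The Solution of the Harmonic-Coupled Riccati Equations

### A. Variational Form and Decoupling of the Modes

Fix $i$ and $k$. Let $\theta_{k+1}=i,\theta_k,\dots,\theta_0$ be the Markov chain that runs backward in time with

$$\Pr(\theta_s=j\mid\theta_{s+1}=t)=l_{tj,s}.$$

Then $\Pr(\theta_s=j)=\phi_{ij}(k,s)$.

A *path to* $x$ is a sequence $z_0,\dots,z_k$ with $z_k=x$. We set $z_s=0$ for $s<0$ and $w_s=z_s-Az_{s-1}$. A random path is *admissible* if each $z_s$ is a function of $\theta_{k+1},\dots,\theta_{s+1}$. Put $Q_0=P_0$ and $Q_s=Q$ for $s\ge1$.

**Lemma 1.** For every $x$,

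$$x^*P_{i,k}^{-1}x=\min_{z\text{ admissible}}\ \mathbb E\sum_{s=0}^k\big(z_s^*S_{\theta_s}z_s+w_s^*Q_s^{-1}w_s\big), \tag{5}$$

$$x^*(P^\star_{i,k})^{-1}x=\min_{z\text{ deterministic}}\ \sum_{s=0}^k\Big(\sum_{j:\,\tau_{ij}(k)\ge s}z_s^*S_jz_s+w_s^*Q_s^{-1}w_s\Big), \tag{6}$$

where both minima are over paths to $x$.

*Proof.* For every $P>0$ and every $A$, completing the square gives

$$x^*(APA^*+Q)^{-1}x=\min_z\big[z^*P^{-1}z+(x-Az)^*Q^{-1}(x-Az)\big].$$

Formula (5) is immediate for $k=0$. The induction step follows by conditioning on $\theta_k$ and inserting this identity in (3). The same induction for the Kalman filter that uses the measurements defining $P^\star_{i,k}$ gives (6). $\square$

Formula (6) is the classical least-squares form of the Kalman filter, and (5) is a jump linear quadratic problem of the kind studied in [15]. We will combine them with

$$f^*Pf=\max_{x\ne0}\frac{|f^*x|^2}{x^*P^{-1}x}. \tag{7}$$

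Let $Y_{i,k}$ be the matrix $P_{i,k}^{-1}$ obtained when $Q$ and $P_0$ are replaced by $I$, and each $S_j$ by $\Pi_j$. Thus

$$x^*Y_{i,k}x=\min_{z\text{ admissible}}\ \mathbb E\sum_{s=0}^k\big(|\Pi_{\theta_s}z_s|^2+|w_s|^2\big). \tag{8}$$

**Lemma 2.** We have $P_{i,k}^{-1}\asymp Y_{i,k}$, and $Y_{i,k}=\bigoplus_\lambda Y^\lambda_{i,k}$ is block diagonal.

*Proof.* The recursion for $Y_{i,k}$ has block diagonal data, which proves the second claim. Since $S_j\lesssim\Pi_j$, the cost in (5) is at most a constant times the cost in (8).

For the converse, every path satisfies

$$|\Pi_jz_s|^2\lesssim\sum_{r=s-n+1}^s\big(z_r^*S_jz_r+|w_r|^2\big). \tag{9}$$

Indeed, both sides are quadratic forms in $z_{s-n},\dots,z_s$. If the right side vanishes, then $z_{s-n+1}\in U_j$, and so $z_s=A^{n-1}z_{s-n+1}\in U_j$.

Now condition on $\theta_k,\dots,\theta_s$, which determine $\Pi_{\theta_s}z_s$. With conditional probability at least $\delta^{n-1}$, we have $\theta_r=\theta_s$ for $\max(0,s-n+1)\le r\le s$. Applying (9) on this event gives

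$$\delta^{n-1}\,\mathbb E|\Pi_{\theta_s}z_s|^2\lesssim\sum_{r=\max(0,s-n+1)}^s\mathbb E\big(z_r^*S_{\theta_r}z_r+|w_r|^2\big).$$

Summing over $s$ shows that the two costs are comparable for every admissible path. $\square$

### B. A Closed Form with Network-Independent Constants

Consider the following critical branching random walk. One particle starts at $i$ and jumps according to $\mathcal L_k$. After each jump, a particle is replaced by $m\ge0$ particles with probability $2^{-m-1}$. These evolve independently, using the next matrix in the list $\mathcal L_k,\dots,\mathcal L_0$.

Let $b_{i,k}(B)$ be the probability that some jump ends in $B\subseteq\mathcal V$. With

$$\psi(u)=1-\sum_{m\ge0}2^{-m-1}(1-u)^m=\frac u{1+u},$$

conditioning on the first jump gives

$$b_{i,k}(B)=\sum_{j\in B}l_{ij,k}+\sum_{j\notin B}l_{ij,k}\,\psi\big(b_{j,k-1}(B)\big),\qquad b_{j,-1}(B)=0.$$

The next comparison is similar in spirit to Lyons' relation between conductance and percolation on trees [16].

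**Lemma 3.** Define

$$u_{i,k}(B)=\sum_jl_{ij,k}\big(\mathbf 1_B(j)+\psi(u_{j,k-1}(B))\big),$$

where $\psi(u_{j,-1}(B))$ is read as $1$. Then

$$\max\Big(b_{i,k}(B),\frac1{k+1}\Big)\le u_{i,k}(B)\le2b_{i,k}(B)+\frac1{k+1}.$$

*Proof.* The case $k=0$ is immediate. The function $\psi$ is increasing, subadditive and at most $1$, and $\psi(1/k)=1/(k+1)$. Both lower bounds follow by induction. For the upper bound, the expression in parentheses is at most $2$ if $j\in B$. If $j\notin B$, it is at most

$$\psi\big(2b_{j,k-1}(B)+1/k\big)\le2\psi\big(b_{j,k-1}(B)\big)+1/(k+1).\qquad\square$$

**Theorem 1.** Let Assumption 1 hold, and suppose that the eigenvalues of $A$ on the unit circle are semisimple. Then $P_{i,k}^{-1}\asymp H_{i,k}=\bigoplus_\lambda H^\lambda_{i,k}$, where

$$H^\lambda_{i,k}=\begin{cases}
I, & |\lambda|<1,\\[1mm]
\dfrac{I}{k+1}+\displaystyle\sum_{S\in\mathcal S}b_{i,k}(\mathcal V_S)\,\Pi_{S,\lambda}, & |\lambda|=1,\\[3mm]
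(A_\lambda^{-k})^*A_\lambda^{-k}+\displaystyle\sum_{s=0}^k\sum_{j=1}^N\phi_{ij}(k,s)\,(A_\lambda^{s-k})^*\Pi_{j,\lambda}A_\lambda^{s-k}, & |\lambda|>1.
\end{cases}\tag{10}$$

The constants depend only on the model and $\delta$. In particular, they do not depend on $N$, $i$, $k$ or the graphs.

*Proof.* By Lemma 2, it suffices to show $Y^\lambda_{i,k}\asymp H^\lambda_{i,k}$. We work on one space $X_\lambda$ and omit the index $\lambda$.

*Case $|\lambda|<1$.* The path with $z_s=0$ for $s<k$ gives $Y_{i,k}\le2I$. Every path satisfies $x=\sum_sA^{k-s}w_s$, so $|x|^2\lesssim\sum_s|w_s|^2$. Hence $Y_{i,k}\gtrsim I$.

*Case $|\lambda|>1$.* The path $z_s=A^{s-k}x$ has cost exactly $x^*H_{i,k}x$, so $Y_{i,k}\le H_{i,k}$. For any admissible path,

$$A^{s-k}x=z_s+d_s,\qquad d_s=\sum_{r=s+1}^kA^{s-r}w_r .$$

Since $\sum_{m\ge1}\|A^{-m}\|<\infty$, Young's convolution inequality gives $\sum_s|d_s|^2\lesssim\sum_s|w_s|^2$. Using $z_0=w_0$, we obtain

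$$x^*H_{i,k}x=\mathbb E\Big(|w_0+d_0|^2+\sum_s|\Pi_{\theta_s}(z_s+d_s)|^2\Big)\lesssim\mathbb E\sum_s\big(|\Pi_{\theta_s}z_s|^2+|w_s|^2\big).$$

Minimizing over paths gives $H_{i,k}\lesssim Y_{i,k}$.

*Case $|\lambda|=1$.* Here $A=\lambda I$, and the recursion becomes

$$Y_{i,k}=\sum_jl_{ij,k}\big(\Pi_j+\psi(Y_{j,k-1})\big),\qquad\psi(Y)=(Y^{-1}+I)^{-1},$$

with $\psi(Y_{j,-1})$ read as $I$. It is monotone in the matrices $\Pi_j$. Replacing those of all types other than $S$ by zero gives

$$Y_{i,k}\ge u_{i,k}(\mathcal V_S)\,\Pi_S+\frac{I-\Pi_S}{k+1}.$$

Averaging over $S$ and using Lemma 3 yields $Y_{i,k}\gtrsim H_{i,k}$.

For the upper bound, Jensen's inequality gives $x^*\psi(Y)x\le\psi(x^*Yx)$ for unit vectors $x$. By induction on $k$,

$$x^*Y_{i,k}x\le u_{i,k}(B)\,|x|^2\qquad\text{if }\Pi_jx=0\text{ for all }j\notin B. \tag{11}$$

Number the $M$ types so that their hitting probabilities satisfy $b_{(1)}\ge\dots\ge b_{(M)}$, and put $b_{(M+1)}=0$. Let $V_r$ be the common kernel of $\Pi_{(1)},\dots,\Pi_{(r)}$, with $V_0=X_\lambda$ and $V_{M+1}=\{0\}$. Write an arbitrary $x$ as $\sum_{r=1}^{M+1}x^{(r)}$, where $x^{(r)}\in V_{r-1}\cap V_r^\perp$.

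Apply (11) to $x^{(r)}$, with $B$ the set of nodes of types $r,\dots,M$. Lemma 3 and the union bound give

$$x^{(r)*}Y_{i,k}x^{(r)}\le\Big(2Mb_{(r)}+\frac1{k+1}\Big)|x^{(r)}|^2.$$

For $r\le M$, comparison of kernels gives $|x^{(r)}|^2\lesssim\sum_{t\le r}|\Pi_{(t)}x|^2$. Since $b_{(r)}\le b_{(t)}$ for $t\le r$,

$$x^*Y_{i,k}x\le(M+1)\sum_rx^{(r)*}Y_{i,k}x^{(r)}\lesssim\frac{|x|^2}{k+1}+\sum_{t=1}^Mb_{(t)}|\Pi_{(t)}x|^2.\qquad\square$$

**Corollary 1.** Let $\mathcal L_k=\mathcal L$ be primitive, $A$ invertible and diagonalizable, and $(A,C)$ observable. The solution of (1) satisfies $P_i^{-1}\asymp\bigoplus_\lambda H_i^\lambda$, where $H_i^\lambda=I$ for $|\lambda|<1$ and

$$H_i^\lambda=\sum_Sb_i(\mathcal V_S)\Pi_{S,\lambda}\quad(|\lambda|=1),\qquad H_i^\lambda=\sum_j\big[\mathcal L(I-|\lambda|^{-2}\mathcal L)^{-1}\big]_{ij}\Pi_{j,\lambda}\quad(|\lambda|>1).$$

Here $b_i$ is the increasing limit of $b_{i,k}$.

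*Proof.* Under these hypotheses, $P_{i,k+1|k}$ converges to the unique solution of (1) by [1, Theorems 1 and 2]. Since $H_{i,k}\lesssim I$ and $A_\lambda=\lambda I\neq0$,

$$P_{i,k+1|k}\asymp AH_{i,k}^{-1}A^*+I\asymp H_{i,k}^{-1}.$$

Now let $k\to\infty$ in (10). $\square$

**Remark 1.** For these models, Corollary 1 gives, up to constants, the relation between weights and solution asked for in [1]. Each unstable mode requires one linear system, and the unit-circle modes require one scalar recursion for each sensor type.

## IV. Optimality of CI-Based Distributed Filtering

### A. Comparison with the Optimal Estimator

We need one condition on the weights and one on the model.

**Definition 1.** The weights are *$(h,D)$-retentive*, with $0<h\le1$ and an integer $D\ge0$, if

$$\phi_{ij}\big(k,\tau_{ij}(k)-D\big)\ge h\qquad\text{whenever }\tau_{ij}(k)\ge D.$$

They are *retentive* if this holds for some $(h,D)$.

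Retentiveness places no bound on the age $k-\tau_{ij}(k)$. It asks only that the freshest information a node has received is not diluted indefinitely.

**Definition 2.** Put $O_0=\mathbb C^n$. The model is *split* if, for every eigenvalue with $|\lambda|=1$, every $J\subseteq\mathcal V$ and every $j\in\mathcal V\cup\{0\}$, the space $O_J\cap O_j\cap X_\lambda$ has an $A^*$-invariant complement in $O_j\cap X_\lambda$.

Every model whose unit-circle eigenvalues are semisimple is split, since $A^*$ is then scalar on those $X_\lambda$. Section V gives further examples.

Call the weights *$\delta$-reciprocal* if the diagonal is positive, all positive entries are at least $\delta$, and the following holds at each time: whenever a set of nodes receives from its complement, the complement also receives from the set. This is the cut-balance property of [18], and all undirected graphs have it. The next lemma is a variant of a result of Lorenz [17, Proposition 4] and uses his argument.

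**Lemma 4.** All $\delta$-reciprocal weights are $(\delta^{N-1},0)$-retentive.

*Proof.* Fix $j$ and $s$. Let $c_{s-1}$ be the $j$th unit vector and $c_k=\mathcal L_kc_{k-1}$. The support of $c_k$ never shrinks.

If the support is unchanged at a step, no node outside it receives from it. By reciprocity, no node inside it receives from outside, so the least positive entry does not decrease. If the support grows, the least positive entry is at least $\delta$ times its previous value. Growth occurs at most $N-1$ times. $\square$

Directed graphs with positive weights at least $\delta$ are also retentive if the ages $k-\tau_{ij}(k)$ with $\tau_{ij}(k)\ge0$ are bounded. This covers constant graphs and uniformly jointly strongly connected sequences.

For an $A^*$-invariant subspace $F$ and an integer $T\ge1$, define

$$\|f\|_{T,F}^2=\sum_{r=0}^{T-1}\operatorname{dist}(A^{*r}f,F)^2,\qquad\|f\|_T=\|f\|_{T,\{0\}}.$$

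These seminorms are nondecreasing in $T$, and their squares add over the spaces $X_\lambda$. Also $\|f\|_{T+1}\lesssim\|f\|_T$.

**Lemma 5.** The following bounds hold.

(a) For all $f$, $\ f^*P_{i,k}f\lesssim\|f\|_{k+1}^2$.

(b) For $f\in O_j$ and $0\le s\le k$, $\ \phi_{ij}(k,s)\,f^*P_{i,k}f\lesssim\|f\|_{k-s+1}^2$.

(c) Let $1\le T\le k+1$, and let $F$ contain $O_j$ for every $j$ with $\tau_{ij}(k)>k-T+1$. Then $\|f\|_{T,F}^2\lesssim N\,f^*P^\star_{i,k}f$ for all $f$.

*Proof.* Every path to $x$ satisfies $f^*x=\sum_r(A^{*(k-r)}f)^*w_r$. Cauchy–Schwarz and (8) give $|f^*x|^2\le\|f\|_{k+1}^2\,x^*Y_{i,k}x$. Then (7) and Lemma 2 prove (a).

For $f\in O_j$, on the event $\theta_s=j$ we have

$$f^*x=(A^{*(k-s)}f)^*\Pi_{\theta_s}z_s+\sum_{r>s}(A^{*(k-r)}f)^*w_r.$$

Applying Cauchy–Schwarz and taking expectations gives $\phi_{ij}(k,s)|f^*x|^2\le\|f\|_{k-s+1}^2\,x^*Y_{i,k}x$. This proves (b).

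For (c), put $s_0=k-T+1$. Let $w_s=0$ for $s<s_0$, and otherwise let $w_s$ be the projection of $A^{*(k-s)}f$ onto $F^\perp$. The resulting path stays in the $A$-invariant space $F^\perp$, and

$$f^*z_k=\sum_s|w_s|^2=\|f\|_{T,F}^2.$$

Nodes with $\tau_{ij}(k)>s_0$ contribute nothing to its cost in (6). Every other node contributes at most $w_{s_0}^*S_jw_{s_0}$. The cost is therefore $\lesssim N\|f\|_{T,F}^2$, and (7) gives (c). $\square$

Let $\nu$ be the size of the largest Jordan block of $A$ on the unit circle, with $\nu=1$ if there is none. For $|\lambda|=1$, write $\lambda A_\lambda^*=e^Z$ with $Z^\nu=0$. Each of $Z$ and $A_\lambda^*$ is a polynomial in the other, so they have the same invariant subspaces.

**Lemma 6.** Let $|\lambda|=1$ and $f\in X_\lambda$. For $T\ge\nu$,

$$\|f\|_{T,F}^2\asymp\sum_{m=0}^{\nu-1}T^{2m+1}\operatorname{dist}(Z^mf,F)^2.$$

For all $T\ge1$, we have $T\operatorname{dist}(f,F)^2\lesssim\|f\|_{T,F}^2\lesssim T^{2\nu-1}|f|^2$.

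*Proof.* The projection of $\lambda^rA^{*r}f$ onto $F^\perp$ is $\sum_m(r/T)^mc_m$, where $c_m$ is the projection of $T^mZ^mf/m!$. The $\nu\times\nu$ matrices with entries $T^{-1}\sum_{r<T}(r/T)^{m+m'}$ are positive definite for $T\ge\nu$. They converge to the Hilbert matrix, which is also positive definite. Their eigenvalues are thus bounded above and away from zero, which proves the first claim. The second follows from it for $T\ge\nu$ and is immediate for $T<\nu$. $\square$

Let $F=O_J$ and $O=O_j$, with $j\in\mathcal V\cup\{0\}$. A *lift* of $f\in(F+O)\cap X_\lambda$ is a vector $g\in O\cap X_\lambda$ with $f-g\in F$. The model determines finitely many pairs $(F,O)$. Hence there is always a *bounded lift*, meaning one with $|g|\lesssim\operatorname{dist}(f,F)$.

**Lemma 7.** Suppose that $|\lambda|\ne1$ or that the model is split. For every $T\ge1$, each $f\in(F+O)\cap X_\lambda$ has a lift $g$ with $\|g\|_T\lesssim\|f\|_{T,F}$.

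*Proof.* If $|\lambda|<1$, a bounded lift works, because $\|g\|_T\lesssim|g|$.

If $|\lambda|>1$, take a bounded lift $g'$ of $A^{*(T-1)}f$ and put $g=(A_\lambda^*)^{1-T}g'$. The spaces $F\cap X_\lambda$ and $O\cap X_\lambda$ are invariant under $(A_\lambda^*)^{-1}$, so $g$ lifts $f$. Moreover,

$$\|g\|_T^2=\sum_{r<T}|(A_\lambda^*)^{-r}g'|^2\lesssim|g'|^2\lesssim\|f\|_{T,F}^2.$$

If $|\lambda|=1$, take the lift $g$ in the invariant complement $E$ given by Definition 2. Since $E\cap F=\{0\}$ and $A^{*r}g\in E$,

$$|A^{*r}g|\lesssim\operatorname{dist}(A^{*r}g,F)=\operatorname{dist}(A^{*r}f,F)$$

uniformly in $r$. Square and sum over $r<T$. $\square$

For $1\le T\le k+1$, let

$$J(T)=\{j:\tau_{ij}(k)>k-T\}$$

be the set of nodes from which $i$ has information generated in the last $T$ steps. Let $\Theta^\lambda_{i,k}$ be the least such $T$ with $O_{J(T)}\supseteq X_\lambda$, or $k+1$ if there is none. This is the age of the information needed to observe the mode $\lambda$. Put $\Theta_{i,k}=\max_{|\lambda|=1}\Theta^\lambda_{i,k}$, with value $1$ if there is no such eigenvalue.

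**Theorem 2.** Let Assumption 1 hold, and let the weights be $(h,D)$-retentive. There is a constant $K$, depending only on the model, $\delta$ and $D$, such that the following hold for all $i$ and $k$.

(a) If the model is split, then

$$P^\star_{i,k}\le\Sigma_{i,k}\le P_{i,k}\le\frac{KN}h\,P^\star_{i,k}.$$

(b) For every model,

$$P_{i,k}\le\frac{KN}h\,\Theta_{i,k}^{2\nu-2}\,P^\star_{i,k}.$$

In particular, both statements hold with $h=\delta^{N-1}$ for every $\delta$-reciprocal sequence.

*Proof.* Constants in this proof may also depend on $D$. Fix $i$ and $k$.

For each type occurring in $J(k+1)$, take the least $T$ for which it occurs in $J(T)$. Order these numbers as $T_1\le\dots\le T_M$, and let $O_{(1)},\dots,O_{(M)}$ be the corresponding observable spaces. Append $T_{M+1}=k+1$ and $O_{(M+1)}=\mathbb C^n$. Put $F_r=O_{(1)}+\dots+O_{(r)}$ and $F_0=\{0\}$.

A node with $\tau_{ij}(k)>k-T_r+1$ has one of the first $r-1$ types. Lemma 5(c) therefore gives

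$$\max_r\|f\|^2_{T_r,F_{r-1}}\lesssim N\,f^*P^\star_{i,k}f\qquad\text{for all }f. \tag{12}$$

Next we claim that

$$g^*P_{i,k}\,g\lesssim h^{-1}\|g\|_{T_r}^2\qquad\text{for }g\in O_{(r)}. \tag{13}$$

For $r=M+1$ this is Lemma 5(a). Otherwise some node $j$ of the $r$th type has $\tau:=\tau_{ij}(k)=k+1-T_r$. If $\tau\ge D$, use Lemma 5(b) with $s=\tau-D$. If $\tau<D$, use Lemma 5(a) and $k+1<T_r+D$. In both cases $\|g\|_{T_r+D}\lesssim\|g\|_{T_r}$ gives (13).

Now let $f\in X_\lambda$. We choose $f_{M+1},\dots,f_1$ in this order. At stage $r$, the remainder $f-\sum_{t>r}f_t$ lies in $F_r\cap X_\lambda$, and $f_r\in O_{(r)}$ is a lift of it modulo $F_{r-1}$. At the end $f=\sum_rf_r$. By (13) and the triangle inequality,

$$f^*P_{i,k}f\lesssim h^{-1}\max_r\|f_r\|_{T_r}^2. \tag{14}$$

Suppose that $|\lambda|\ne1$ or that the model is split. Choose $f_r$ by Lemma 7 with horizon $T_r$. Since $T_r\le T_t$ for $t>r$,

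$$\|f_r\|_{T_r}\lesssim\|f\|_{T_r,F_{r-1}}+\sum_{t>r}\|f_t\|_{T_t}.$$

Descending induction and (14) give

$$f^*P_{i,k}f\lesssim h^{-1}\max_r\|f\|^2_{T_r,F_{r-1}}. \tag{15}$$

For a split model, (15) extends to all $f\in\mathbb C^n$ by the triangle inequality, because projection onto $X_\lambda$ does not increase the seminorms. Combining it with (12) and (4) proves (a).

For an arbitrary model and any $\lambda$, choose bounded lifts instead. The numbers $\operatorname{dist}(f,F_{r-1})$ are nonincreasing in $r$, so descending induction gives $|f_r|\lesssim\operatorname{dist}(f,F_{r-1})$. If $T_r>\Theta^\lambda_{i,k}$, then $F_{r-1}\supseteq X_\lambda$ and $f_r=0$. For later use, we record the resulting form of (14):

$$f^*P_{i,k}f\lesssim h^{-1}|f|^2\sum_{0\le t<\Theta^\lambda_{i,k}}\|A_\lambda^t\|^2,\qquad f\in X_\lambda. \tag{16}$$

When $|\lambda|=1$, Lemma 6 shows that every nonzero $f_r$ satisfies

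$$\|f_r\|_{T_r}^2\lesssim T_r^{2\nu-1}\operatorname{dist}(f,F_{r-1})^2\lesssim\Theta_{i,k}^{2\nu-2}\|f\|^2_{T_r,F_{r-1}}.$$

Thus (15) holds on every $X_\lambda$ with the extra factor $\Theta_{i,k}^{2\nu-2}$. Statement (b) follows as before. $\square$

**Remark 2.** The bounds in [3], [6]–[9] compare $P_{i,k}$ with a fixed matrix. Theorem 2 compares it with $P^\star_{i,k}$, which may grow at different rates in different directions. For split models and reciprocal weights, the loss caused by repeated covariance intersection does not accumulate, however long the network remains disconnected.

**Remark 3.** The filters of [4], [5] use $L$ fusion rounds and multiply $R_j^{-1}$ by a gain $\gamma_j$. Suppose that $L$ and the gains $\gamma_j>0$ are constant. A product of $L$ matrices that are $\delta$-reciprocal is $\delta^L$-reciprocal. Replacing $R_j$ by $R_j/\gamma_j$ changes the error covariance of every linear estimator by a bounded factor. Hence, for split models and reciprocal weights, these filters are also within a constant factor of the optimal estimator that uses the same rounds.

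### B. Necessity of the Two Conditions

**Theorem 3.** Fix a weight sequence satisfying Assumption 1. It is retentive if and only if, for every split model and every assignment of its types to the nodes, there is $\kappa$ with $P_{i,k}\le\kappa P^\star_{i,k}$ for all $i,k$.

*Proof.* Theorem 2 gives one direction. For the other, consider for each $j$ the scalar system with $A=2$, $Q=P_0=C_j=R_j=1$, and all other nodes blind. Let $\kappa\ge1$ serve for these $N$ systems, and choose $D$ with $4^D\ge4\kappa$.

Suppose that $\tau=\tau_{ij}(k)\ge D$. The estimate $2^{k-\tau}y_{j,\tau}$ shows that $P^\star_{i,k}\le\frac43\,4^{k-\tau}$. Using the path $z_s=2^{s-k}$ in (5), we get

$$\frac3{4\kappa}\le4^{k-\tau}P_{i,k}^{-1}\le4^{-\tau}+\sum_{d=0}^\tau4^{-d}\phi_{ij}(k,\tau-d)\le\frac43\,4^{-D}+\frac43\,\delta^{-D}\phi_{ij}(k,\tau-D).$$

The last step uses $\phi_{ij}(k,\tau-d)\le\delta^{-D}\phi_{ij}(k,\tau-D)$ for $d\le D$, and $\phi_{ij}\le1$ for $d>D$. It follows that $\phi_{ij}(k,\tau-D)\ge\delta^D/(4\kappa)$. $\square$

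**Theorem 4.** Suppose that $(A,C)$ is detectable and that some node is blind. The following are equivalent.

(i) The model is split.

(ii) For every $\delta>0$ there is $\kappa$ such that $P_{i,k}\le\kappa P^\star_{i,k}$ for all $\delta$-reciprocal weights and all $i,k$.

(iii) The same holds with the actual covariance $\Sigma_{i,k}$ in place of $P_{i,k}$.

*Proof.* Theorem 2 and (4) give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume that (i) fails, and let $i$ be a blind node.

*Step 1: choice of a direction.* Suppose that the condition in Definition 2 held for all $j\in\mathcal V$. On each unit-circle space $X_\lambda$, the space $O_J$ would then have an invariant complement in $O_{J\cup\{j\}}$. Detectability gives $O_{\mathcal V}\supseteq X_\lambda$, so adding nodes one at a time would give the condition for $j=0$ as well.

The condition therefore fails for some $\lambda$, $J$ and $j\in\mathcal V$. Necessarily $j\notin J$ and $j\ne i$, and we may remove $i$ from $J$. Put $O=O_j\cap X_\lambda$ and $G=O_J\cap O$.

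There exist $f\in O$ and $m\ge1$ such that

$$Z^mf\in G,\qquad Z^mf\notin Z^mG. \tag{17}$$

Otherwise, in a Jordan basis for $Z$ on $O/G$, the generator of each chain of length $m$ would have a representative annihilated by $Z^m$. The chains of these representatives would span an invariant complement of $G$.

Adding an element of $G$ to $f$ preserves (17), so we take $f\perp G$. From here on, constants may depend on $N$ and $f$, but not on the parameters $T,\tau,\eta$ introduced below.

For $T\ge\nu$, let $\mu=\min_{g\in G}\|f-g\|_T^2$, attained at $\tilde f=f-g$. Lemma 6, (17) and $f\perp G$ give

$$\mu\gtrsim T^{2m+1},\qquad|g|^2\le|\tilde f|^2\lesssim\mu/T. \tag{18}$$

*Step 2: the network.* Let $k=\tau+T$, $0<\eta\le1/(2N)$ and $T\ge1/\eta$. There is no communication except at two times. At time $\tau$, nodes $i$ and $j$ average with weights $1/2$. At time $k$, node $i$ exchanges with each $t\in J$, using $l_{it,k}=l_{ti,k}=\eta$.

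These weights are symmetric and $\eta$-reciprocal. Their diagonal is at least $1/2$, so the constants in Lemma 5 do not depend on $\eta$.

*Step 3: the optimal error.* Let $p_r\in O$ be the component of $A^{*r}f$ orthogonal to $G$, and put $g_r=A^*p_r-p_{r+1}\in G$. Then $p_0=f$. Since $Z^mf\in G$, both $|p_r|$ and $|g_r|$ are $\lesssim T^{m-1}$ for $r\le T$. Telescoping gives, for every path,

$$f^*z_k=\sum_{r<T}\big(p_r^*w_{k-r}+g_r^*z_{k-r-1}\big)+p_T^*z_\tau.$$

Since $g_r\in O_J$ and $p_T\in O_j$, Cauchy–Schwarz yields

$$|f^*z_k|^2\lesssim T^{2m-1}\Big(\sum_s|w_s|^2+\sum_s\sum_{t\in J}|\Pi_tz_s|^2+|\Pi_jz_\tau|^2\Big).$$

We have $\tau_{ij}(k)=\tau$ and $\tau_{it}(k)=k$ for $t\in J$. By (9), the expression in parentheses is at most a constant times the cost in (6). Thus (7) gives

$$f^*P^\star_{i,k}f\lesssim T^{2m-1}. \tag{19}$$

*Step 4: the actual error of CIDF.* Write $g$ as a sum of vectors in the spaces $O_t$, $t\in J$, each of norm $\lesssim|g|$. We have $\phi_{ij}(k,\tau)\ge1/4$ and $\phi_{it}(k,k)=\eta$. Lemma 5(b) and (18) give

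$$f^*P_{i,k}f\lesssim\|\tilde f\|_{T+1}^2+|g|^2/\eta\lesssim\mu.$$

For $t\in J\cup\{i\}$, put

$$\Omega_t=P_{t,k|k}^{-1},\qquad e_t=x_k-\hat x_{t,k|k},\qquad f_t=l_{it,k}\Omega_tP_{i,k}f.$$

By (3),

$$\sum_tf_t=f,\qquad f^*(x_k-\hat x_{i,k})=\sum_tf_t^*e_t,\qquad\sum_t\frac{f_t^*\Omega_t^{-1}f_t}{l_{it,k}}=f^*P_{i,k}f\lesssim\mu. \tag{20}$$

Consistency therefore gives $\mathbb E|f_t^*e_t|^2\lesssim\eta\mu$ for $t\in J$. The estimate $\hat x_{i,k|k}$ is independent of $\omega_\tau,\dots,\omega_{k-1}$, so $\mathbb E|f_i^*e_i|^2\gtrsim\|f_i\|_T^2$. It remains to bound $\|f_i\|_T$ below.

Let $\xi=\sum_{r<T}A^rA^{*r}\tilde f\in X_\lambda$. Minimality of $\tilde f$ gives $\xi\perp G$ and $f^*\xi=\mu$. Hence $\xi=\xi_J+\xi_j$, with $\xi_J\in U_J\cap X_\lambda$ and $\xi_j\in U_j\cap X_\lambda$ independent of $\tau$. Since $f^*\xi_j=0$,

$$\mu=f^*\xi_J=f_i^*\xi-f_i^*\xi_j+\sum_{t\in J}f_t^*\xi_J. \tag{21}$$

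Keep $T$ and $\eta$ fixed, and let $\tau\to\infty$. For an $A$-invariant space $U\subseteq X_\lambda$, the reachability Gramian of paths inside $U$ is the form $\|\cdot\|^2_{k+1,U^\perp}$ on $U$. By Lemma 6 it is $\gtrsim(k+1)I$. Every fixed vector of $U$ is therefore reached by a path in $U$ with $\sum_s|w_s|^2\to0$.

The matrices $\Omega_t$ are given by (5) with $\mathcal L_k$ replaced by $I$. The chain from $t\in J$ then stays at $t$, and the chain from $i$ stays in $\{i,j\}$. Taking $U=U_J\cap X_\lambda$ and $U=U_j\cap X_\lambda$ gives

$$\xi_J^*\Omega_t\xi_J\to0\quad(t\in J),\qquad\xi_j^*\Omega_i\xi_j\to0.$$

By Cauchy–Schwarz and (20), all terms on the right of (21) except the first tend to zero. For large $\tau$, therefore,

$$\mu/2\le|f_i^*\xi|\le\|f_i\|_T\sqrt\mu.$$

The triangle inequality in $L^2$ now gives $(f^*\Sigma_{i,k}f)^{1/2}\ge(c_1-c_2\sqrt\eta)\sqrt\mu$, with $c_1,c_2>0$ independent of $\eta$ and $T$. Fix a sufficiently small $\eta$. For every large $T$ there is then $\tau$ such that

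$$f^*\Sigma_{i,k}f\gtrsim\mu\gtrsim T^{2m+1}\gtrsim T^2\,f^*P^\star_{i,k}f. \tag{22}$$

So (iii) fails for $\delta=\eta$. $\square$

### C. Exact Threshold under Random Link Failures

Let the undirected graphs $\mathcal G_0,\mathcal G_1,\dots$ be i.i.d. and independent of the initial state and the noises. Let the weights be determined by the graphs and be $\delta$-reciprocal, with positive off-diagonal entries exactly on the edges. The matrices in (4) are now conditional on the graphs.

For $J\subseteq\mathcal V$, let $q_J$ be the probability that no edge of $\mathcal G_0$ joins $J$ to its complement. In particular, $q_{\mathcal V}=1$.

**Theorem 5.** In this setting, fix any model, a node $i$ and $p>0$. The suprema over $k$ of

$$\mathbb E\|P^\star_{i,k}\|^p,\qquad\mathbb E\|\Sigma_{i,k}\|^p,\qquad\mathbb E\|P_{i,k}\|^p$$

are all finite or all infinite. They are finite if and only if

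$$|\lambda|^{2p}q_J<1 \tag{23}$$

for every set $J\ni i$ and every eigenvalue $\lambda$ with $|\lambda|\ge1$ and $X_\lambda\not\subseteq O_J$.

*Proof.* By (4), it suffices to prove necessity for $P^\star_{i,k}$ and sufficiency for $P_{i,k}$. Constants may depend on $N$ and $p$.

Suppose that (23) fails for $J$ and $\lambda$. The nonzero invariant space $U_J\cap X_\lambda$ contains a unit eigenvector $f$ of $A$, and

$$\operatorname{dist}(A^{*r}f,O_J)\ge|f^*A^{*r}f|=|\lambda|^r.$$

If no edge has crossed the cut in the last $T$ steps, Lemma 5(c) gives $\|P^\star_{i,k}\|\gtrsim\sum_{r<T}|\lambda|^{2r}$. When $q_J=1$, take $T=k+1$ to obtain divergence. When $q_J<1$, summing over the exact length of the interruption gives

$$\mathbb E\|P^\star_{i,k}\|^p\gtrsim\sum_{T=1}^k(1-q_J)\,q_J^T\,|\lambda|^{2p(T-1)}\longrightarrow\infty.$$

Conversely, assume (23) and fix $\lambda$ with $|\lambda|\ge1$. Choose $q\in(0,|\lambda|^{-2p})$ that bounds all the corresponding $q_J$. We use a cut-counting argument of the kind in [19].

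Put $J(0)=\{i\}$. The set $J(t+1)$ consists of $J(t)$ and its neighbors in $\mathcal G_{k-t}$, and this graph is independent of $J(0),\dots,J(t)$. While $X_\lambda\not\subseteq O_{J(t)}$, the conditional probability that the set does not grow is at most $q$. The set grows at most $N-1$ times. A union bound over the times of growth gives

$$\Pr(\Theta^\lambda_{i,k}>T)\le T^Nq^{T-N},\qquad T\ge N.$$

By Lemma 4 and (16),

$$\|P_{i,k}\|\lesssim1+\sum_{|\lambda|\ge1}(\Theta^\lambda_{i,k})^{2n}\,|\lambda|^{2\Theta^\lambda_{i,k}}.$$

Since $|\lambda|^{2p}q<1$, each term has a $p$th moment bounded uniformly in $k$. $\square$

**Remark 4.** For independent links, $q_J$ is the product of the failure probabilities across the cut. Condition (23) thus has the form found in [12] for optimal relaying of one sensor. With $p=1$, Theorem 5 shows that unmodified CIDF has bounded mean-square error on these networks whenever any protocol does. Tuning the weights within the stated class cannot change the threshold.

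## V. Examples

**Example 1 (position sensors).** Let $A=I_m\otimes A_0$, where $A_0$ is the upper Jordan block of size $\nu$ with eigenvalue $1$. Let $C_j=D_j\otimes(1,0,\dots,0)$, with arbitrary matrices $D_j$. Then $O_j=\operatorname{Im}(D_j^*)\otimes\mathbb C^\nu$.

Sums and intersections of these spaces have the form $E\otimes\mathbb C^\nu$, and complements can be chosen in the same form. The model is therefore split. In particular, Theorem 2(a) covers the tracking model used in [1] on every $\delta$-reciprocal network.

**Example 2 (dead reckoning).** Let $A=A_0$ with $\nu\ge2$. Take three nodes: a position sensor $j$, a velocity sensor forming the set $J$, and a blind node $i$. Then $O_j=\mathbb C^\nu$ and $G=\operatorname{Im}Z$. The first unit vector $f$ satisfies (17) with $m=1$.

Since $Z^{\nu-1}G=\{0\}$ and $Z^{\nu-1}f\ne0$, Lemma 6 gives $\mu\gtrsim T^{2\nu-1}$. For the network in the proof of Theorem 4, (19) and (22) give

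$$f^*P^\star_{i,k}f\lesssim T,\qquad f^*\Sigma_{i,k}f\gtrsim T^{2\nu-1},\qquad\Theta_{i,k}=T+1.$$

The exponent $2\nu-2$ in Theorem 2(b) is thus attained by the actual error. The optimal estimator integrates the velocity record from the last position fix, and CIDF does not retain that record.

**Example 3 (dependence on distance).** Let $A=a>1$ be scalar, and let $j$ be the only node with a sensor. Take any constant symmetric primitive $\mathcal L$ satisfying Assumption 1, and a node $i$ at distance $d\ge1$ from $j$. Corollary 1 gives $P_i^{-1}\asymp[(a^2I-\mathcal L)^{-1}]_{ij}$.

Following the polynomial method of [20], expand in Chebyshev polynomials:

$$(a^2I-\mathcal L)^{-1}=\frac1{\sqrt{a^4-1}}\Big(I+2\sum_{m\ge1}\rho^{-m}\mathcal T_m(\mathcal L)\Big),\qquad\rho=a^2+\sqrt{a^4-1}.$$

The $(i,j)$ entry of $\mathcal T_m(\mathcal L)$ vanishes for $m<d$ and has modulus at most $1$. For large $k$, it follows that $P_{i,k}\asymp P_i\gtrsim\rho^d$, whereas $P^\star_{i,k}\lesssim a^{2d}$. The ratio is at least a constant times $(1+\sqrt{1-a^{-4}})^d$. On a path, no constant symmetric choice of weights removes the exponential dependence of $P_{i,k}/P^\star_{i,k}$ on $N$.

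**Example 4 (lattices).** Let $A=1$ be scalar, with one sensor at the origin of $\mathbb Z^d$. Each node gives weight $1/(2d+1)$ to itself and to each neighbor. Every $P_{i,k}$ involves finitely many nodes, so Theorem 1 applies. For $i\ne0$ and large $k$, it gives $P_{i,k}\asymp1/b_i(\{0\})$.

The number $\psi(b_i(\{0\}))\asymp b_i(\{0\})$ is the probability that the usual critical branching random walk from $i$ visits the origin. As $|i|\to\infty$, this probability has order $|i|^{-2}$ for $d\le3$ [21, Theorem 7], order $(|i|^2\log|i|)^{-1}$ for $d=4$ [22, Theorem 1.1], and order $|i|^{2-d}$ for $d\ge5$ [23]. Consequently, for distant $i$ and all sufficiently large $k$,

$$P_{i,k}\asymp\begin{cases}|i|^2,&d\le3,\\ |i|^2\log|i|,&d=4,\\ |i|^{d-2},&d\ge5,\end{cases}\qquad\text{while}\qquad P^\star_{i,k}\asymp|i|.$$

## VI. Conclusion

For systems with semisimple unit-circle eigenvalues, we have determined the HCRE iteration up to constants that are independent of the network. For split models, CIDF is within a constant factor of the optimal estimator on every reciprocal network with positive weights bounded below. For detectable systems with a blind node, splitting is exactly the condition for this property. On i.i.d. undirected graphs, the same weights attain the optimal moment stability threshold for every model.

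Three questions remain. Theorem 1 does not cover nontrivial Jordan blocks on the unit circle. Theorems 1 and 3 and Examples 3 and 4 describe the computed covariance, and the actual error may be smaller in those settings. Time-varying plants are not treated.
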